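# Closing the Gap: A Square-Root Law for Cluster Size in MAP LP-Relaxations with Random Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

The LP relaxation of the MAP problem can be tightened by enforcing consistency on clusters of variables. We show that when the single node potentials are random, the gap of the basic relaxation controls how large the clusters must be. Consider any pairwise model with $N$ free single node parameters, drawn independently from densities bounded by $\phi$, and let $\Delta$ be the additive integrality gap of its pairwise relaxation. With high probability, the relaxation that uses all clusters of size $O\big((1+\sqrt{N\phi\Delta})\log^2 N\big)$ is exact, and the gap decreases geometrically on the way to that size. The graph and the pairwise potentials are arbitrary. The result extends to higher order potentials, and to models assembled from blocks along small separators. Examples with uniform fields show that the bound is optimal up to the factor $\log^2 N$.

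---

Message passing algorithms for the MAP problem often return two things: an assignment, and an upper bound on the value of every assignment. The bound comes from the dual of a linear programming (LP) relaxation. When the two values meet, the problem is solved. In many applications they come close without meeting, and one must decide what to do about the remaining gap.

The standard remedy is to enforce consistency on larger clusters of variables. Globerson and Jaakkola [6] gave a cluster version of their MPLP algorithm for this purpose. On Potts grids with random potentials, clusters of four variables brought the bound and the assignment into numerical agreement in 99% of their trials. Later work solved many hard instances exactly by adding small clusters to a nearly tight relaxation [17]. This experience suggests a general principle: a relaxation that is nearly exact should become exact once moderately larger clusters are used.

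In the worst case the principle is false. Multiplying all potentials by a small constant shrinks the gap and leaves the required cluster size unchanged. Existing guarantees therefore rely on other properties, such as low tree-width [20], special potentials [18, 21], or stability of the solution [9].

Here we prove the principle for models with random fields. We assume only that the single node potentials are independent and have bounded densities. This holds in the Potts experiments of [6], and it holds for any model after independent noise of bounded density is added to its fields. The noise supplies the unit in which the gap should be measured. Up to logarithmic factors, a sufficient cluster size is the square root of the product of the gap, in that unit, and the number of field parameters.

## 1 Cluster Size and the Integrality Gap

We call the relaxation that uses all clusters of at most $r$ variables *level* $r$. Consider a pairwise model with $n$ variables and $N$ free field parameters, which are independent with densities at most $\phi$. Let $\Delta$ be the gap at level 2. With probability at least $1-1/N$ the following hold:

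- The gap is halved whenever the level increases by $O\big((1+\sqrt{N\phi\Delta})\log N\big)$.

- The gap is exactly zero at level $O\big((1+\sqrt{N\phi\Delta})\log^2 N\big)$.

- At that level, every feasible point whose value is within $1/(8N^4\phi)$ of the optimum yields the MAP assignment when each variable is decoded from its own marginal.

Neither the tree-width nor the strength of the interactions enters these bounds. The quantity $\Delta$ is the gap of the instance actually drawn. It is at most the difference between the MPLP bound and the value of the decoded assignment at any iteration, so an upper bound on it is always at hand.

As an example, take an attractive binary model on any graph, with $\phi=1$, and add arbitrary pairwise potentials whose ranges sum to $W$. The pairwise relaxation is exact for attractive models, so $\Delta\le W$. Hence clusters of size $O\big((1+\sqrt{nW})\log^2 n\big)$ suffice. With deterministic fields, clusters of size $n$ may be needed for every $W>0$ (see Sec. 8).

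The proof compares two consequences of a slowly decreasing gap. If raising the level barely lowers the LP value, then the optimal marginals are nearly integral, possibly after conditioning on a few variables (Sec. 3). If marginals are nearly integral, then their value exceeds the MAP value by very little (Sec. 4). A gap therefore cannot both stay large and decrease slowly (Sec. 5).

Our statements concern the LP itself. Coordinate descent in the dual can stop short of the LP optimum [6], and we make no claim about its fixed points.

## 2 The MAP Problem and its Cluster Relaxations

Let $x_i\in\{0,\dots,k_i-1\}$ for $i=1,\dots,n$, with $k_i\ge2$. We maximize

$$f(\boldsymbol x)=\sum_{i}\theta_i(x_i)+\sum_{c\in\mathcal C}\theta_c(x_c),\tag{1}$$

where all potentials are finite. Fix an integer $a$ with $2\le a\le n$ such that $|c|\le a$ for all $c\in\mathcal C$. For pairwise models one may take $a=2$. We write $f^*$ for the maximum of $f$.

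For a pair $e=(i,u)$ with $u\ne0$, write $\theta_e=\theta_i(u)$, and let $z_e$ be the indicator of $x_i=u$. There are $N=\sum_i(k_i-1)\ge n$ such pairs. The model is **$\phi$-smooth** if the $N$ numbers $\theta_e$ are independent, each has a density bounded by $\phi$, and all other potentials are fixed.[^1]

Let $\mathcal M_r$ be the set of families $\boldsymbol\mu=(\mu_S)_{|S|\le r}$, where $\mu_S$ is a distribution over $x_S$ and is the marginal of $\mu_{S'}$ whenever $S\subseteq S'$. This is the Sherali–Adams hierarchy [16]. It is also the cluster relaxation of [6] with all sets of size $r$ as clusters. For $r\ge a$, let $\boldsymbol\mu\cdot\boldsymbol\theta$ be the sum of the expectations of the terms in Eq. 1, and define

$$V_r=\max_{\boldsymbol\mu\in\mathcal M_r}\boldsymbol\mu\cdot\boldsymbol\theta,\qquad \Delta_r=V_r-f^*,\qquad \Delta=\Delta_a .\tag{2}$$

We regard a point of $\mathcal M_r$ as a point of every lower level. Thus $\Delta_r$ is nonnegative and nonincreasing. For $r\ge n$ we have $\mathcal M_r=\mathcal M_n$ and $\Delta_r=0$.

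**Theorem 1** *Consider a $\phi$-smooth model and $0<\eta<1$. Define*

$$s=\sqrt{aN\phi\Delta},\qquad \Lambda=\lceil\log_2(2N/\eta)\rceil,\qquad R=2\Lambda\,(\lfloor 12s\rfloor+1).$$

*With probability at least $1-\eta$, the MAP assignment $\boldsymbol x^*$ is unique and all of the following hold.*

1. *$\Delta_{\ell+R}\le\frac12\Delta_\ell$ for every $\ell\ge a$.*
2. *$\Delta_r=0$ for every $r\ge a+8\Lambda^2(1+12s)$.*
3. *For every such $r$, every $\boldsymbol\mu\in\mathcal M_r$ and every $i$,*
$$1-\mu_i(x_i^*)\le\frac{4nN^2\phi}{\eta}\,\big(f^*-\boldsymbol\mu\cdot\boldsymbol\theta\big).$$
*In particular, $\boldsymbol x^*$ is the only optimum of the level $r$ relaxation.*

We will repeatedly use *conditioning*. Let $\boldsymbol\mu\in\mathcal M_{r+1}$, and let $A$ be a set of labels of $x_i$ with $\mu_i(A)>0$. For each $|S|\le r$, condition $\mu_{S\cup\{i\}}$ on $x_i\in A$ and take the marginal on $S$. The result is a point of $\mathcal M_r$, and labels of probability zero keep probability zero.

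Now partition the labels of $x_i$, draw one part according to $\mu_i$, and condition on it. The expectation of the resulting point is $\boldsymbol\mu$, regarded as a point of $\mathcal M_r$. If $r\ge a$, the objective value is therefore preserved in expectation.

## 3 Margins and Fractional Mass

We measure the distance of $\boldsymbol\mu$ from integrality by its *fractional mass*

$$F(\boldsymbol\mu)=\sum_i\Big(1-\max_u\mu_i(u)\Big).$$

A *restriction* $\rho$ is a satisfiable conjunction of conditions $z_e=b$ with $b\in\{0,1\}$. A point $\boldsymbol\mu$ satisfies $\rho$ if each of these conditions has probability one. For $\ell\ge a$, let $V_\ell(\rho)$ be the maximum of $\boldsymbol\mu\cdot\boldsymbol\theta$ over the points of $\mathcal M_\ell$ that satisfy $\rho$.

Call $e$ *free* under $\rho$ if both values of $z_e$ are compatible with $\rho$. This does not depend on $\boldsymbol\theta$. If $e=(i,u)$ is not free, then $\mu_i(u)\in\{0,1\}$ for every $\boldsymbol\mu$ that satisfies $\rho$. We define the *margin* of a free $e$, and the sum of the inverse margins, by

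$$\gamma_\ell(\rho,e)=\big|V_\ell(\rho\wedge z_e{=}1)-V_\ell(\rho\wedge z_e{=}0)\big|,\qquad \chi_\ell(\rho)=\sum_{e\text{ free}}\frac1{\gamma_\ell(\rho,e)},\tag{3}$$

with $1/0=\infty$. Margins are the LP analogue of differences between max-marginals, so $\chi_\ell$ is large when there are many near ties.

**Proposition 1** *Let $\ell\ge a$, and let $\boldsymbol\mu\in\mathcal M_{\ell+1}$ satisfy a restriction $\rho$ with $\chi_\ell(\rho)<\infty$. Then*

$$F(\boldsymbol\mu)\le\chi_\ell(\rho)\,\big(V_\ell-\boldsymbol\mu\cdot\boldsymbol\theta\big).$$

To see this, take a free $e=(i,u)$ and put $q=\mu_i(u)$. Conditioning on $z_e$ gives

$$\boldsymbol\mu\cdot\boldsymbol\theta\le qV_\ell(\rho\wedge z_e{=}1)+(1-q)V_\ell(\rho\wedge z_e{=}0)\le V_\ell-\min\{q,1-q\}\,\gamma_\ell(\rho,e).$$

Hence $\min\{q,1-q\}\le (V_\ell-\boldsymbol\mu\cdot\boldsymbol\theta)/\gamma_\ell(\rho,e)$. For $e$ that is not free, $\min\{q,1-q\}=0$. The proposition follows by summing over $e$, since

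$$1-\max_u\mu_i(u)\le\sum_{u\ne0}\min\{\mu_i(u),1-\mu_i(u)\}.$$

Indeed, if some $u\ne0$ has $\mu_i(u)\ge\frac12$, its term equals the left side. Otherwise the right side equals $1-\mu_i(0)$. ∎

For an optimum of level $\ell+1$, the last factor in Prop. 1 is $V_\ell-V_{\ell+1}$. The fractional mass is thus controlled by the *improvement* from one level to the next, which may be far smaller than the gap.

Randomness is used only to bound $\chi_\ell$. A direct bound has a heavy tail, because one near tie between two distant solutions makes many margins small at once. Fixing a single variable on which the solutions differ removes such a tie. The next proposition shows that a few such steps suffice with high probability.

A *query tree* is a binary tree of restrictions in which each internal node $\rho$ has children $\rho\wedge z_e{=}0$ and $\rho\wedge z_e{=}1$, for some $e$ free under $\rho$. Its root is the empty restriction $\emptyset$ unless stated otherwise.

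**Proposition 2** *For a $\phi$-smooth model, let $K=16N\phi\Lambda$ and $\gamma_0=\eta/(4nN\phi)$. With probability at least $1-\eta$, the following hold for every $\ell\ge a$.*

- *(i) There is a query tree of depth less than $\Lambda$ such that $\chi_\ell(\rho)\le K$ at every leaf $\rho$.*
- *(ii) $\gamma_\ell(\emptyset,e)\ge\gamma_0$ for every $e$.*

The proof is in App. A. The tree may depend on $\ell$ and $\boldsymbol\theta$.

## 4 Rounding by Conditioning

We next bound the value of a point with small fractional mass. Bounding the rounding error term by term would introduce the magnitudes of the potentials. We avoid this by moving *away* from the rounded assignment, which amplifies any advantage that the point has over $f^*$.

**Proposition 3** *Let $\ell\ge a$, $\boldsymbol\mu\in\mathcal M_\ell$ and $q>0$. Suppose an assignment $\hat{\boldsymbol x}$ satisfies $\mu_S(\hat x_S)\ge1-q$ for all $|S|\le\ell$. Then $\boldsymbol\mu\cdot\boldsymbol\theta-f^*\le q\Delta_\ell$.*

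For $q\ge1$ this follows from the definition of $\Delta_\ell$. For $q<1$, let $\hat{\boldsymbol\mu}$ be the point mass at $\hat{\boldsymbol x}$, and set $\boldsymbol\mu'=(\boldsymbol\mu-(1-q)\hat{\boldsymbol\mu})/q$. This family is normalized and consistent, and the hypothesis makes it nonnegative. Thus $\boldsymbol\mu'\in\mathcal M_\ell$, and

$$\boldsymbol\mu\cdot\boldsymbol\theta=(1-q)f(\hat{\boldsymbol x})+q\,\boldsymbol\mu'\cdot\boldsymbol\theta\le(1-q)f^*+qV_\ell .\qquad∎$$

Prop. 3 requires every variable to be nearly integral. The procedure in Fig. 1 tries to reach such a point by conditioning.

> **Inputs:** A point $\boldsymbol\nu\in\mathcal M_\ell$, a threshold $p>0$, and an integer budget $1\le T\le\ell-a$.
>
> **Procedure:** Call $i$ *undecided* if its current marginal gives every label probability less than $1-p$. While an undecided variable exists and fewer than $T$ steps have been made:
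>
> - Take the undecided variable $i$ of smallest index.
> - Draw $u$ from its current marginal, and condition the current point on $x_i=u$.
>
> **Output:** The current point.

Figure 1: The conditioning procedure used in the analysis.

**Proposition 4** *For all inputs as in Fig. 1,*

$$\boldsymbol\nu\cdot\boldsymbol\theta-f^*\le ap\,\Delta+\frac{F(\boldsymbol\nu)}{pT}\,\Delta_{\ell-T}.\tag{4}$$

Let $\boldsymbol\nu^t$ be the point after $t$ steps, held constant once the procedure stops. Both $\boldsymbol\nu^t\cdot\boldsymbol\theta$ and the single node marginals are martingales.

Let $u_i$ be a most likely label under the initial marginal $\nu_i$. Variable $i$ can be drawn only when the nonnegative martingale $1-\nu_i^t(u_i)$ exceeds $p$. By the maximal inequality, this ever happens with probability at most $(1-\nu_i(u_i))/p$. A variable is integral after it is drawn, so it is drawn at most once. The expected number of steps is therefore at most $F(\boldsymbol\nu)/p$, and the budget is used up with probability at most $F(\boldsymbol\nu)/(pT)$.

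If the budget is used up, the output lies in $\mathcal M_{\ell-T}$ and has value at most $f^*+\Delta_{\ell-T}$. Otherwise every variable has a label $\hat x_i$ of probability at least $1-p$. By a union bound, $\hat x_S$ then has probability at least $1-ap$ whenever $|S|\le a$. Prop. 3, applied at level $a$, bounds the value of the output by $f^*+ap\Delta$. Taking expectations gives Eq. 4. ∎

## 5 Convergence of the Hierarchy

We now prove Theorem 1. Fix potentials for which the conclusions of Prop. 2 hold. The two previous sections combine into one inequality for the sequence of gaps.

**Proposition 5** *For all integers $m\ge1$ and $\ell\ge a+m\Lambda$,*

$$\Delta_{\ell+\Lambda}^2\le\frac{64s^2}{m}\,\big(\Delta_\ell-\Delta_{\ell+\Lambda}\big)\,\Delta_{\ell-m\Lambda}.\tag{5}$$

Let $\boldsymbol\mu$ be an optimum of level $\ell+\Lambda$. Walk down the query tree that Prop. 2 provides for level $\ell$. At each node, draw the queried $z_e$ from the current point and condition on the outcome. This takes at most $\Lambda-1$ steps. It yields a random $\boldsymbol\nu\in\mathcal M_{\ell+1}$ that satisfies the restriction at its leaf, with $\mathbb E[\boldsymbol\nu\cdot\boldsymbol\theta]=V_{\ell+\Lambda}$.

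Since $V_\ell-\boldsymbol\nu\cdot\boldsymbol\theta\ge0$, Prop. 1 gives

$$\mathbb E\,F(\boldsymbol\nu)\le K\,\mathbb E\big[V_\ell-\boldsymbol\nu\cdot\boldsymbol\theta\big]=K\big(\Delta_\ell-\Delta_{\ell+\Lambda}\big).$$

Apply Prop. 4 to $\boldsymbol\nu$ with $T=m\Lambda$, and take expectations. For every $p>0$,

$$\Delta_{\ell+\Lambda}\le ap\,\Delta+\frac{16N\phi}{pm}\big(\Delta_\ell-\Delta_{\ell+\Lambda}\big)\Delta_{\ell-m\Lambda}.$$

Eq. 5 follows from $\inf_{p>0}(Ap+B/p)=2\sqrt{AB}$ for $A,B\ge0$. ∎

**Geometric decrease.** Set $m=\lfloor12s\rfloor+1$, so that $R=2m\Lambda$. Take $\ell_0\ge a$, put $\delta=\Delta_{\ell_0}$, and suppose that $\Delta_{\ell_0+R}>\delta/2$. In particular $\delta>0$.

Sum Eq. 5 over $\ell=\ell_0+(m+t)\Lambda$ for $t=0,\dots,m-1$. Each left side exceeds $\delta^2/4$. On the right, $\Delta_{\ell-m\Lambda}\le\delta$, and the differences telescope to at most $\delta/2$. Therefore

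$$\frac{m\delta^2}{4}<\frac{64s^2}{m}\cdot\frac{\delta^2}{2}.$$

This says $m^2<128s^2$, which contradicts $m>12s$. Part 1 of the theorem follows.

The square root arises because $m$ is gained twice. One stretch of $m\Lambda$ levels pays for the conditioning in Fig. 1, and the decrease of the gap is divided among the $m$ steps of a second stretch.

**Finite termination.** We claim that

$$N\Delta_\ell<\gamma_0\quad\Longrightarrow\quad\Delta_{\ell+1}=0.\tag{6}$$

Let $\boldsymbol\mu$ be an optimum of level $\ell+1$. By Prop. 2(ii), $\chi_\ell(\emptyset)\le N/\gamma_0$. Prop. 1 then gives $F(\boldsymbol\mu)\le N\Delta_\ell/\gamma_0<1$. Choose $q$ with $F(\boldsymbol\mu)<q<1$, and let $\hat x_i$ maximize $\mu_i$. By a union bound, $\mu_S(\hat x_S)\ge1-q$ for every $|S|\le\ell+1$. Prop. 3 at level $\ell+1$ yields $\Delta_{\ell+1}\le q\Delta_{\ell+1}$, which proves Eq. 6.

Now let $r\ge a+8\Lambda^2(1+12s)$. We show that already $\Delta_{r-1}=0$. If $s\ge n$, then $r-1\ge n$ and there is nothing to prove. Otherwise,

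$$\frac{N\Delta}{\gamma_0}=\frac{4nNs^2}{a\eta}<\frac{2N^4}{\eta}\le2^{4\Lambda-3}.$$

By part 1, the premise of Eq. 6 holds at $\ell=a+(4\Lambda-3)R$. Since $r\ge a+4\Lambda R\ge\ell+2$, we get $\Delta_{r-1}=0$. This proves part 2.

**Decoding.** Keep the same $r$, let $\boldsymbol x^*$ be any MAP assignment, and let $z_e^*$ be its indicators. Since $V_{r-1}=f^*$, we have $V_{r-1}(z_e{=}z_e^*)=f^*$. Prop. 2(ii) then gives $V_{r-1}(z_e{=}1-z_e^*)\le f^*-\gamma_0$. Conditioning any $\boldsymbol\mu\in\mathcal M_r$ on $z_e$ shows that

$$\Pr\nolimits_{\boldsymbol\mu}[z_e\ne z_e^*]\le(f^*-\boldsymbol\mu\cdot\boldsymbol\theta)/\gamma_0 .$$

If $x_i\ne x_i^*$, at least one indicator of variable $i$ differs from its value at $\boldsymbol x^*$. There are at most $N$ of these indicators, which gives the inequality in part 3. It follows that every optimal $\boldsymbol\mu$ is the point mass at $\boldsymbol x^*$. In particular the MAP assignment is unique, and the proof of Theorem 1 is complete. ∎

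## 6 Beyond a Single Gap: Models Built from Blocks

In a large model, many regions may each contribute a little to $\Delta$. When the regions are joined in a tree along small separators, only the worst region matters.

Consider a rooted tree decomposition with bags $B_t$, so that every cluster lies in some bag. Let $S_t$ be the intersection of $B_t$ with its parent, with $S_t=\emptyset$ at the root. Assume $|S_t|\le a$. The bags themselves may be arbitrarily large. After removing redundant bags, every $B_t\setminus S_t$ is nonempty, so there are at most $n$ bags.

Assign each potential to the highest bag that contains its variables, and let $f_t$ be the sum of the potentials assigned to $t$. The usual max-product recursion is

$$g_t(x_{B_t})=f_t(x_{B_t})+\sum_{t'\text{ child of }t}\lambda_{t'}(x_{S_{t'}}),\qquad\lambda_t(x_{S_t})=\max_{x_{B_t\setminus S_t}}g_t(x_{B_t}),$$

and $\lambda_t=f^*$ at the root. Fixing $x_{S_t}=y$ in $g_t$ gives a model on $B_t\setminus S_t$ with clusters of size at most $a$. Let $N_t$ be its number of field parameters, and $\Delta^{t,y}$ its gap at level $a$.

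**Proposition 6** *Consider a $\phi$-smooth model with at most $k$ labels per variable and a fixed decomposition as above. Let*

$$s'=\max_{t,y}\sqrt{aN_t\phi\Delta^{t,y}},\qquad \Lambda'=\lceil\log_2(2Nnk^a/\eta)\rceil .$$

*With probability at least $1-\eta$, we have $\Delta_r=0$ for all $r\ge2a+8\Lambda'^2(1+12s')$.*

The fields of the variables in $B_t\setminus S_t$ are assigned to $t$, so the messages from the children of $t$ do not depend on them. Given all other fields, each local model is thus $\phi$-smooth. Local models with at most $a$ variables are exact at level $a$. Apply Theorem 1 to each of the others with failure probability $\eta/(nk^a)$. With probability at least $1-\eta$, all local models are then exact at level $r-a$.

Take $\boldsymbol\mu\in\mathcal M_r$. Conditioning on $x_{S_t}=y$ leaves a point of $\mathcal M_{r-a}$, under which the value of $g_t$ is at most $\lambda_t(y)$. Hence $\mathbb E_{\boldsymbol\mu}g_t\le\mathbb E_{\boldsymbol\mu}\lambda_t$, with expectations taken term by term. When we sum over $t$, all messages except that of the root cancel, leaving $\boldsymbol\mu\cdot\boldsymbol\theta\le f^*$. ∎

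## 7 Related Work

Sontag et al. [17] turned the cluster updates of [6] into a procedure that adds clusters as needed. Lev-Ran et al. [11] recently studied tightening through singleton arc consistency. These works address how to choose clusters, whereas Theorem 1 gives a size at which using all of them must succeed. The convergence of dual updates for a fixed relaxation is a separate question, studied by Voráček and Werner [19].

Several conditions for exactness are known. Wainwright and Jordan [20] showed that clusters of size one more than the tree-width suffice. Thapper and Živný [18] characterized the families of potentials for which a constant level is always exact, and Weller et al. [21] proved that triplets suffice for almost balanced binary models. Lang et al. [9] proved exactness for stable Potts instances, and approximate recovery for noisy versions of such instances was shown in [8]. Lindgren et al. [12] find the MAP efficiently when few fractional vertices have a better value than it. To our knowledge, no previous result bounds the exact level for arbitrary interactions in terms of the integrality gap.

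The closest results are on branch-and-bound for random integer programs. Dey et al. [4] related the size of the search tree to the integrality gap. Borst et al. [3] bounded it by $n^{O(m)}e^{2\sqrt{2nG}}$, with good probability, for programs with $m$ constraints, gap at most $G$, and independent log-concave columns of identity covariance. The square root of dimension times gap thus already appears in their work. Their setting has few constraints, which are themselves random, and their argument counts solutions of small reduced cost. Moreover, a small search tree does not imply a small exact level. The models in Prop. 7 have search trees with $n+1$ leaves and can require clusters of size $\Omega(n)$.

Our noise model is that of Beier and Vöcking [2], who related smoothed polynomial time to pseudo-polynomial time. The bound on a single margin is the threshold argument of the isolation lemma [14]. Conditioning until a point can be rounded is a standard tool for hierarchies [1, 15], where progress is usually measured by variance or entropy. Here it is measured by the decrease of the LP value, and it leads to an exact solution.

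## 8 Lower Bounds

The square root in Theorem 1 is attained throughout its range. We use a random version of the classical clique example for the Sherali–Adams hierarchy (see [10]).

**Proposition 7** *For every $\phi>0$ and $16\le q\le n$, there is a $\phi$-smooth binary pairwise model with $N=n$ such that, with probability at least $1-6/q$,*

$$q/4\le\sqrt{N\phi\Delta_2}\le q\qquad\text{and}\qquad\Delta_r>0\ \text{ for all }2\le r\le q/4 .$$

Put $\tau=q/(n\phi)$. Let $\theta_i(0)=0$, and let $\theta_i(1)$ be uniform on $[\tau-1/\phi,\tau]$. Give every pair the potential $-2\tau x_ix_j$. An assignment with $j$ ones has value at most $j\tau-j(j-1)\tau\le\tau$, so $0\le f^*\le\tau$.

Let $P=\{i:\theta_i(1)>0\}$ and $Z=\sum_{i\in P}\theta_i(1)/\tau$. Each $i$ lies in $P$ with probability $q/n$, and its field is then uniform on $[0,\tau]$. Thus $Z$ has mean $q/2$ and variance at most $q/3$. By Chebyshev's inequality, $q/4<Z<3q/4$ with probability at least $1-6/q$. Assume this event.

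For $|S|\le r$ and each $i\in S\cap P$, give probability $1/r$ to the assignment on $S$ whose only one is at $i$. Put the remaining probability on the zero assignment. These distributions are consistent and incur no pairwise penalty, so $V_r\ge\tau Z/r$. This exceeds $f^*$ when $r\le q/4$.

Finally, $V_2\le\tau Z$ because the pairwise terms are nonpositive. Hence

$$\tau q/16\le\tau(Z/2-1)\le\Delta_2\le\tau q,$$

and multiplying by $N\phi=q/\tau$ completes the proof. ∎

In this model, fixing any variable to one makes the pairwise relaxation exact, which gives the small search tree mentioned in Sec. 7. If all the fields $\theta_i(1)$ are set to $\tau$, the same distributions show that no level below $n$ is exact, however small $\tau$ is. The assumption of random fields therefore cannot be dropped.

One may ask whether a different method could exploit a small gap much more efficiently. Consider binary pairwise models with $\phi=1$ and $\sqrt{n\Delta_2}\le n^\alpha$. For these, Theorem 1 gives an exact LP of size $\exp(O(n^\alpha\log^3n))$, except on an event of probability $1/n$.

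The randomized Gap Exponential Time Hypothesis (Gap-ETH) [5, 13] rules out a smaller power of $n$ in the exponent. It asserts that there is an $\epsilon>0$ for which no randomized algorithm running in time $O(2^{\epsilon L})$ distinguishes, with probability $2/3$, satisfiable 3-CNF formulas with $L$ clauses from those in which at most $(1-\epsilon)L$ clauses can be satisfied.

**Proposition 8** *Assume Gap-ETH. For every $\alpha\in(0,1]$ there is a $\kappa>0$ such that no randomized algorithm with running time $O(2^{\kappa n^\alpha})$ has the following property: on every $1$-smooth binary pairwise model with $\Pr[\sqrt{n\Delta_2}\le n^\alpha]\ge0.9$, it returns the MAP assignment with probability at least $0.8$.*[^2]

The proof is in App. B.

## 9 Conclusion

For models with independent fields of bounded density, we have shown that the gap of a relaxation limits how far it must be tightened. For potentials of bounded order, clusters of size $O\big((1+\sqrt{N\phi\Delta})\log^2N\big)$ suffice with high probability, whatever the graph and the interactions. Over this class of models, the bound can be improved by at most the logarithmic factors.

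The result is asymptotic, and its constants are too large to predict the behavior of a $10\times10$ grid. We do not know whether the logarithmic factors are needed. Our lower bounds use uniform fields on graphs of unbounded degree, so stronger bounds may hold for Gaussian fields or for lattices. It also remains to determine when a small, efficiently chosen subset of the clusters is enough.

## A Proof of Proposition 2

Fix $\ell\ge a$. On points that satisfy $z_e=b$, the parameter $\theta_e$ contributes the constant $b\theta_e$ to the objective. This has two consequences.

First, if $e$ is free under $\rho$, then $\gamma_\ell(\rho,e)=|\theta_e-t|$, where $t$ depends only on the other potentials. Hence for every $v>0$,

$$\Pr\big[\gamma_\ell(\rho,e)<v\ \big|\ \theta_{e'},\,e'\ne e\big]\le2\phi v.\tag{7}$$

Second, if $\rho$ contains a condition on $z_e$, then $\theta_e$ cancels in every margin $\gamma_\ell(\rho,e')$.

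By Eq. 7, claim (ii) fails at level $\ell$ with probability at most $2N\phi\gamma_0=\eta/(2n)$.

For claim (i), define for every $e$ free under $\rho$ the weight

$$w(\rho,e)=\min\Big\{1,\frac1{K\gamma_\ell(\rho,e)}\Big\}.$$

If $\chi_\ell(\rho)>K$, then $\sum_e w(\rho,e)\ge1$, because either some weight equals one or the sum equals $\chi_\ell(\rho)/K$. Put $y=2\phi/K=1/(8N\Lambda)$. By Eq. 7,

$$\mathbb E\big[w(\rho,e)\ \big|\ \theta_{e'},\,e'\ne e\big]\le\int_0^1\min\{1,y/v\}\,dv=y\big(1+\ln(1/y)\big)\le\frac1{4N}.\tag{8}$$

The last step uses $2N\le2^\Lambda$ and $\Lambda\ge3$, which give

$$1+\ln(8N\Lambda)\le1+\ln4+\Lambda\ln2+\ln\Lambda\le2\Lambda.$$

Call a query tree *good* if $\chi_\ell\le K$ at all its leaves. Define $Y_0(\rho)=1$ and

$$Y_j(\rho)=\sum_{e\text{ free under }\rho}\ \sum_{b\in\{0,1\}}w(\rho,e)\,Y_{j-1}(\rho\wedge z_e{=}b).$$

We prove two statements by induction on $j$, for all $\rho$ at once. Both are immediate for $j=0$.

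*If there is no good tree of depth less than $j$ rooted at $\rho$, then $Y_j(\rho)\ge1$.* For $j\ge1$, the tree consisting of $\rho$ alone is not good, so $\sum_ew(\rho,e)\ge1$. For every free $e$, at least one of the two children has no good tree of depth less than $j-1$. Otherwise we could join two such trees under $\rho$. That child has $Y_{j-1}\ge1$, and therefore $Y_j(\rho)\ge\sum_ew(\rho,e)\ge1$.

*We have $\mathbb E\,Y_j(\rho)\le2^{-j}$.* By the second consequence above, $Y_{j-1}(\rho\wedge z_e{=}b)$ does not depend on $\theta_e$. Integrating over $\theta_e$ first and using Eq. 8, each summand has expectation at most $2^{-(j-1)}/(4N)$. There are at most $2N$ summands.

By Markov's inequality, claim (i) fails at level $\ell$ with probability at most $\mathbb E\,Y_\Lambda(\emptyset)\le2^{-\Lambda}\le\eta/(2n)$. All levels above $n$ coincide with level $n$, so a union bound over at most $n$ levels finishes the proof. ∎

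## B Proof of Proposition 8

Let $\epsilon\in(0,1)$ be the constant of Gap-ETH, and put $C=\lceil20/\epsilon\rceil$. Given a formula with $L$ clauses, form the usual graph [7] with one vertex for each of the $3L$ occurrences of literals, repeating literals in shorter clauses. Two vertices are adjacent if they belong to the same clause or are contradictory. The independence number of this graph is the largest number of clauses that can be satisfied together.

Let $d$ be the least positive integer with $(3Ld)^\alpha\ge7CL$. Since $\alpha\le1$, we have $d>C$. Replace each vertex by a clique of $d$ copies, and each edge by all edges between the two sets of copies. The independence number is unchanged. The new graph has $n=3Ld$ vertices, and the minimality of $d$ gives

$$7CL\le n^\alpha\le14CL .$$

Put $\tau=C/d$. Let $\theta_i(0)=0$, let $\theta_i(1)$ be uniform on $[\tau-1,\tau]$, and give each edge the potential $-2\tau x_ix_j$. This model is $1$-smooth.

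The gap $\Delta_2$ is at most the sum of the positive fields, whose mean is $n\tau^2/2$. By Markov's inequality, with probability at least $0.9$,

$$n\Delta_2\le5(n\tau)^2=45C^2L^2\le n^{2\alpha}.$$

So the model satisfies the hypothesis of the proposition.

The ones of a MAP assignment form an independent set, since switching off an endpoint of a violated edge increases the value. If at most $(1-\epsilon)L$ clauses can be satisfied, the MAP assignment therefore has at most $(1-\epsilon)L$ ones.

If the formula is satisfiable, fix an independent set of size $L$ in the original graph. Choose the copy with the largest field for each of its vertices. Each chosen field falls short of $\tau$ by $1/(d+1)$ in expectation. Thus, with probability at least $0.9$,

$$f^*\ge L\tau-10L/d\ge(1-\epsilon/2)L\tau .$$

No field exceeds $\tau$, so the MAP assignment then has more than $(1-\epsilon)L$ ones.

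Counting the ones in the output of the supposed algorithm distinguishes the two cases with probability at least $0.7$. The model has size polynomial in $L$, and the digits of its fields can be sampled as they are requested. With $\kappa=\epsilon/(28C)$, the total time is $2^{\epsilon L/2}\,\mathrm{poly}(L)$, contradicting Gap-ETH. ∎

## Footnotes

[^1]: The other potentials may also be random, provided they are independent of the $\theta_e$. One then conditions on them. The Potts models of [6] have fields uniform on $[-c_F,c_F]$, so $\phi=1/(2c_F)$.

[^2]: The algorithm reads binary digits of the potentials on request. Its success probability is taken over the fields and its own random choices.
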